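# An exact condition on undamped multi-step inertia for solving split generalized equilibrium, fixed point and variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a viscosity method in real Hilbert spaces for finding a common solution, assumed to exist, of three problems: a monotone split generalized equilibrium problem, a monotone Lipschitz variational inequality, and a fixed point problem for finitely many demimetric mappings with the demiclosedness property. The double inertial method of Ugboh et al. makes its inertial terms negligible compared with the viscosity term. Our method allows constant, undamped inertial coefficients of either sign over any finite number of past steps. We prove that it converges strongly on all such problems if and only if the coefficients satisfy a root condition and one inequality on the unit circle. For the unrelaxed method with common nonnegative coefficients, the condition is $3\theta_1+5\theta_2+\dots+(2n+1)\theta_n\le1$, equality included. With two steps and a suitable negative $\theta_2$, the coefficient $\theta_1$ can be any positive number below $(\sqrt5-1)/2$. The method needs no line search, no knowledge of the Lipschitz constant or the operator norm, and no constraint qualification.

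**Keywords:** multi-step inertia; split generalized equilibrium problem; variational inequality; demimetric mapping; strong convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, and let $K\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. For $B:H_1\to H_1$, the variational inequality problem asks for $s\in K$ such that
$$\langle Bs,t-s\rangle\ge0\quad\forall t\in K. \tag{1.1}$$
We write $VI(K,B)$ for its solution set and $F(S)$ for the fixed point set of a mapping $S$.

For a bifunction $G$ on $K\times K$, the equilibrium problem of Blum and Oettli [6] has solution set $EP(G)=\{s\in K:G(s,t)\ge0\ \forall t\in K\}$. Given bifunctions $F_1,\phi_1$ on $K\times K$ and $F_2,\phi_2$ on $Q\times Q$, put
$$G_i(s,t)=F_i(s,t)+\phi_i(t,s)-\phi_i(s,s).$$
For a bounded linear operator $A:H_1\to H_2$, the split generalized equilibrium problem has solution set $\Gamma=\{s\in EP(G_1):As\in EP(G_2)\}$. Given also mappings $S_1,\dots,S_N$, we seek a point of
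$$\Omega=\Gamma\cap VI(K,B)\cap\bigcap_{i=1}^NF(S_i). \tag{1.2}$$

Kazmi and Rizvi [18] and Farid and Kazmi [14] treated problems of this type for inverse strongly monotone $B$ and nonexpansive mappings, with steps depending on $\|A\|$. Ugboh et al. [29] considered monotone Lipschitz $B$, demimetric $S_i$, and $K=\{q\le0\}$ with $q$ smooth and convex. With $\Delta s_m=s_m-s_{m-1}$, their method has the form
$$\begin{cases}
z_m=s_m+\delta_m\Delta s_m,\qquad w_m=s_m+\theta_m\Delta s_m,\\
y_m=T^{G_1}_{r_m}\big(w_m+\gamma_mA^*(T^{G_2}_{r_m}-I)Aw_m\big),\\
u_m=P_{K_m}(y_m-\lambda_mBy_m),\\
v_m=(1-\tau)y_m+\tau u_m+\tau\lambda_m(By_m-Bu_m),\\
s_{m+1}=\alpha_mf(z_m)+\beta_mv_m+\eta_m\bar S_mv_m.
\end{cases} \tag{1.3}$$
Here $T_r^G$ is the resolvent of $G$, $K_m=\{s:q(y_m)+\langle q'(y_m),s-y_m\rangle\le0\}$, $f$ is a contraction, and $\bar S_m$ is an average of relaxations of the $S_i$. Theorem 3.1 of [29] asserts strong convergence to a point of $\Omega$.

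This result has two limitations. First, an on-line rule forces $\delta_m\|\Delta s_m\|$ and $\theta_m\|\Delta s_m\|$ to be $o(\alpha_m)$, so both inertial terms are analysed as vanishing errors. Second, the proof uses a Lagrange multiplier smaller than one, which the hypotheses do not supply. Example 4.1 shows that the conclusion can fail without a multiplier. Recent methods that access $K$ through $q$ assume Slater's condition [11, 30].

Undamped inertia has been studied under various sufficient conditions. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method for nondecreasing coefficients bounded by some $\theta<1/3$. Relaxed versions appear in [3, 22], and versions with two different extrapolations in [9, 12, 31]. Without further assumptions on the operators, these results give weak convergence. Iyiola and Shehu [16] used two past steps, with $0\le\theta_1<1/3$ and a restricted $\theta_2\le0$. The multi-step method of [13] relies on summability conditions. Strong convergence without an on-line rule was obtained in [17, 25] for one inertial coefficient in a restricted range. This leads to the following question.

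*Exactly which undamped inertial coefficients, over any number of past steps, guarantee strong convergence to a point of $\Omega$?*

We answer it for Algorithm 3.1 below, with constant coefficients in its two main extrapolations.

1. Under the two conditions of Definition 3.1, the method converges strongly (Theorem 3.1). The inertia inside $f$ may be any bounded sequence, and no constraint qualification is needed.
2. If either condition fails, the method diverges on a linear problem in the plane (Theorem 3.2).
3. The conditions can be solved explicitly in the main cases (Corollaries 3.1 and 3.2). They admit the endpoint $\theta=1/3$, and two-step methods with $\theta_1$ well above $1/3$.

To our knowledge, neither the exact multi-step criterion for strong convergence nor convergence at these boundary points has been proved before.

Several ingredients are borrowed. The construction of an energy from a Fejér–Riesz factorization comes from Dahlquist's theory of G-stability [10]; see also [4]. Inequalities on the unit circle are classical in control theory and were applied to first-order methods in [2, 19]. The search direction combines the projection–contraction idea [15, 26] with extrapolated parallel projections [7]. The step size follows [20], and the viscosity term is due to Moudafi [23]. The additional difficulty here is that the viscosity term perturbs an energy whose dissipation may degenerate. Lemmas 2.4 and 2.5 deal with this.

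Section 2 contains the auxiliary results and Section 3 the algorithm and its analysis. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Standard facts on projections, Opial's lemma and the demiclosedness of $I-T$ for nonexpansive $T$ can be found in [5].

A mapping $S:H\to H$ with $F(S)\neq\emptyset$ is *$\rho$-demimetric* [28], where $\rho<1$, if
$$\langle x-Sx,x-p\rangle\ge\tfrac{1-\rho}{2}\|x-Sx\|^2\quad\forall x\in H,\ p\in F(S). \tag{2.1}$$
The set $F(S)$ is then closed and convex, because it consists exactly of the points $p$ that satisfy (2.1) for all $x$. A firmly nonexpansive mapping with a fixed point satisfies (2.1) with $\rho=-1$.

**Lemma 2.1** (Minty; see [5]). *If $B$ is continuous and monotone, then $s\in K$ belongs to $VI(K,B)$ if and only if $\langle Bt,t-s\rangle\ge0$ for all $t\in K$.*

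**Assumption 2.1.** For all $s,t,z$ in its underlying closed convex set, the bifunction $G$ satisfies:

1. $G(s,s)=0$ and $G(s,t)+G(t,s)\le0$;
2. $\limsup_{\epsilon\downarrow0}G(s+\epsilon(z-s),t)\le G(s,t)$;
3. $G(s,\cdot)$ is convex and lower semicontinuous.

The hypotheses on $F_i,\phi_i$ in [29] imply these properties for $G_i$. In particular, monotonicity of $F_i$ and skew-symmetry of $\phi_i$ give (1).

**Lemma 2.2** ([6], [8, Lemma 2.12]). *Let $G$ satisfy Assumption 2.1 on $K$. For each $r>0$ and $x\in H$ there is a unique $u=T_r^Gx\in K$ with*
$$G(u,t)+\tfrac1r\langle t-u,u-x\rangle\ge0\quad\forall t\in K.$$
*The mapping $T_r^G$ is firmly nonexpansive, and $F(T_r^G)=EP(G)$ is closed and convex.*

By monotonicity of $G$, the point $u=T_r^Gx$ satisfies
$$\langle x-u,u-t\rangle\ge rG(t,u)\quad\forall t\in K. \tag{2.2}$$

**Lemma 2.3** (Fejér–Riesz; [27, Section 1.2]). *A nonnegative cosine polynomial of degree at most $d$, not identically zero, equals $|U(e^{i\omega})|^2$ for a real polynomial $U$ of degree at most $d$ with no zero in the open unit disc.*

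**Lemma 2.4.** *Let $U(\zeta)=\sum_ic_i\zeta^i$ be a real polynomial with no zero in $\{|\zeta|\le1\}\setminus\{1\}$. Let $x_j^k\in H$ for $j\ge0$, $k\ge1$. Suppose there is a constant $C$ such that, for every fixed $j$,*
$$\limsup_{k\to\infty}\|x_j^k\|\le C,\qquad\lim_{k\to\infty}\sum_ic_ix^k_{j+i}=0.$$
*Then $x_{j+1}^k-x_j^k\to0$ as $k\to\infty$, for every $j$.*

*Proof.* Consider the Banach algebra of real power series with absolutely summable coefficients, with norm $\|\cdot\|_1$. Let $\mathcal I$ be the closure of the polynomial multiples of $U$. It is a closed ideal. Write $U=(\zeta-1)^lU_0$, where $U_0$ has no zero in the closed unit disc. Since $1/U_0$ belongs to the algebra, $(\zeta-1)^l\in\mathcal I$.

Suppose $l\ge2$, and put $M_d=(1+\zeta+\dots+\zeta^{d-1})/d$. As $\zeta-1$ divides $1-M_d$, we have $(\zeta-1)^{l-1}(1-M_d)\in\mathcal I$. Also $\|(\zeta-1)M_d\|_1=2/d$. Letting $d\to\infty$ gives $(\zeta-1)^{l-1}\in\mathcal I$. Repeating this argument, we obtain $\zeta-1\in\mathcal I$, which is immediate when $l\le1$.

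Thus, for each $\eta>0$, there are polynomials $\Lambda,\Xi$ with $\zeta-1=\Lambda U+\Xi$ and $\|\Xi\|_1\le\eta$. Substituting the shift $j\mapsto j+1$ for $\zeta$ yields $\limsup_k\|x^k_{j+1}-x_j^k\|\le\eta C$. □

The next lemma is a variant of the subsequence arguments in [21, 24]. It does not assume boundedness.

**Lemma 2.5.** *Let $\alpha_m>0$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$. Let $E_m\ge0$ satisfy $E_{m+1}\le E_m+C\alpha_m(1+E_m)$. If $E_m\not\to0$, there are $\epsilon>0$ and indices $m_1<m_2<\cdots$ such that*
$$E_{m_k}\ge\epsilon,\qquad E_{m_k+j}\ge E_{m_k}-\frac1k\sum_{i=0}^{j-1}\alpha_{m_k+i}\quad(1\le j\le k). \tag{2.3}$$

*Proof.* Take $0<\epsilon<\limsup E_m$. It suffices to show that, for each $k$, infinitely many indices have the properties required of $m_k$. Suppose this fails for some $k$. Then every large $m$ with $E_m\ge\epsilon$ has some $j(m)\in\{1,\dots,k\}$ with
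$$E_{m+j(m)}<E_m-\frac1k\sum_{i<j(m)}\alpha_{m+i}.$$
Set $j(m)=1$ when $E_m<\epsilon$. Starting from a large $n_0$, define $n_{l+1}=n_l+j(n_l)$.

Since $\sum\alpha_m=\infty$ and $E_m\ge0$, we have $E_{n_l}<\epsilon$ infinitely often. Along this chain, a step from a value at least $\epsilon$ decreases $E$. A step from a smaller value increases it by at most $C\alpha_{n_l}(1+\epsilon)$, which tends to zero. Hence $\limsup_lE_{n_l}\le\epsilon$. The gaps in the chain are at most $k$, so the growth bound gives $\limsup_mE_m\le\epsilon$, a contradiction. □

## 3. Main results

**Assumption 3.1.**

**Condition A.**

1. $G_1$ and $G_2$ satisfy Assumption 2.1 on $K$ and $Q$, and $A:H_1\to H_2$ is bounded and linear.
2. $B:H_1\to H_1$ is monotone and $L$-Lipschitz, where $L>0$ need not be known.
3. Each $S_i:H_1\to H_1$ is $\rho$-demimetric, and $I-S_i$ is demiclosed at zero.
4. $f:H_1\to H_1$ is a contraction with constant $\nu\in[0,1)$.
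5. $\Omega\neq\emptyset$.

**Condition B.**

1. $\alpha_m\in(0,1)$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$.
2. $\lambda_1>0$, $\mu\in(0,1)$, $\xi_m\ge0$, $\sum\xi_m<\infty$, and $0<r_m\to0$.
3. $\gamma_m\in(0,1]$ with $\inf\gamma_m>0$, and $\{\delta_m\}$ is a bounded real sequence.
4. $e_m\in H_1$ and $\|e_m\|/\alpha_m\to0$.

The set $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point.

Fix $n\ge1$, vectors $a,b\in\mathbb R^n$ and a relaxation parameter $\tau>0$.

**Algorithm 3.1.**

**Initialization.** Choose $s_{1-n},\dots,s_1\in H_1$. For $m\ge1$, perform the following steps.

**Step 1.** Form the extrapolations
$$w_m=s_m+\sum_{j=1}^na_j\Delta s_{m+1-j}+e_m,\qquad y_m=s_m+\sum_{j=1}^nb_j\Delta s_{m+1-j}+e_m,$$
and $z_m=s_m+\delta_m\Delta s_m$.

**Step 2.** If $m$ is odd, set $u_m=T_1^{G_1}y_m$, $h_m=y_m-u_m$ and $\lambda_{m+1}=\lambda_m$. If $m$ is even, set
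$$u_m=T^{G_1}_{r_m}(y_m-\lambda_mBy_m),\qquad h_m=y_m-u_m-\lambda_m(By_m-Bu_m),$$
$$\lambda_{m+1}=\min\Big\{\lambda_m+\xi_m,\ \frac{\mu\|y_m-u_m\|}{\|By_m-Bu_m\|}\Big\},$$
where the quotient is $+\infty$ if its denominator vanishes.

**Step 3.** With $t_m=Ay_m-T_1^{G_2}Ay_m$, compute
$$d_m=h_m+A^*t_m+\sum_{i=1}^N(y_m-S_iy_m),$$
$$\sigma_m=\langle h_m,y_m-u_m\rangle+\|t_m\|^2+\frac{1-\rho}2\sum_{i=1}^N\|y_m-S_iy_m\|^2.$$
Put $R_m=\gamma_m\sigma_md_m/\|d_m\|^2$ if $\sigma_m>0$, and $R_m=0$ otherwise.

**Step 4.** Set
$$s_{m+1}=\alpha_mf(z_m)+(1-\alpha_m)(w_m-\tau R_m). \tag{3.1}$$

**Remark 3.1.** As in (1.3), each iteration evaluates one resolvent of each bifunction. No projection onto $K$ and no constraint function is used. Instead, the even steps use the resolvent of $G_1$ with a vanishing parameter. The damped inertia of (1.3) corresponds to $a=b=0$ and $e_m=\theta_m\Delta s_m$. One may always take $e_m=0$.

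Associate with $a$ and $b$ the functions
$$\Pi(\zeta)=\zeta^n-\sum_{j=1}^na_j\zeta^{n-j},\qquad\Theta(\zeta)=\zeta^n+(\zeta-1)\sum_{j=1}^nb_j\zeta^{n-j},\qquad\Phi(\zeta)=\frac{\Theta(\zeta)}{(\zeta-1)\Pi(\zeta)}.$$

**Definition 3.1.** The triple $(a,b,\tau)$ is *admissible* if

- **(I1)** all zeros of $\Pi$ lie in the open unit disc;
- **(I2)** $1+\tau\operatorname{Re}\Phi(\zeta)>0$ whenever $|\zeta|=1$ and $\zeta\neq1$.

The expression in (I2) is allowed to tend to zero as $\zeta\to1$.

**Lemma 3.1.** *Under Assumption 3.1, Algorithm 3.1 is well defined and has the following properties.*

*(i) $\|R_m\|^2\le\langle R_m,y_m-p\rangle$ for every $p\in\Omega$.*

*(ii) If $m_k\to\infty$, and $y_{m_k+j}\rightharpoonup\bar s$ and $R_{m_k+j}\to0$ for $j=0,1$, then $\bar s\in\Omega$.*

*Proof.* By induction, $\lambda_m\ge\min\{\lambda_1,\mu/L\}$. Since $\lambda_{m+1}\le\lambda_m+\xi_m$, the sequence $\{\lambda_m\}$ has a positive limit.

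For even $m$, (2.2) and the monotonicity of $B$ give
$$\langle h_m,u_m-t\rangle\ge\lambda_m\langle Bt,u_m-t\rangle+r_mG_1(t,u_m)\quad\forall t\in K. \tag{3.2}$$
For $t=p\in\Omega$, both terms on the right are nonnegative because $u_m\in K$. For odd $m$, (2.2) gives $\langle h_m,u_m-p\rangle\ge0$ directly. In both cases, therefore, $\langle h_m,y_m-p\rangle\ge\langle h_m,y_m-u_m\rangle$.

Adding (2.1) for $T_1^{G_2}$ at $Ay_m$ and for each $S_i$ at $y_m$, we obtain
$$\langle d_m,y_m-p\rangle\ge\sigma_m.$$
Thus $\sigma_m>0$ implies $d_m\ne0$, and then $\langle R_m,y_m-p\rangle\ge\gamma_m\sigma_m^2/\|d_m\|^2\ge\|R_m\|^2$. This proves (i).

For (ii), put
$$J_m=\|y_m-u_m\|^2+\|t_m\|^2+\sum_i\|y_m-S_iy_m\|^2.$$
Since $\lambda_m/\lambda_{m+1}\to1$, all large even $m$ satisfy $\lambda_m\|By_m-Bu_m\|\le\frac{1+\mu}2\|y_m-u_m\|$. Hence, for all large $m$,
$$\langle h_m,y_m-u_m\rangle\ge\tfrac{1-\mu}2\|y_m-u_m\|^2,\qquad\|h_m\|\le2\|y_m-u_m\|.$$
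It follows that $\sigma_m\ge C_1J_m$ and $\|d_m\|\le C_2\sqrt{J_m}$ for some $C_1,C_2>0$. Therefore $\|R_m\|\ge\gamma_mC_1\sqrt{J_m}/C_2$, and $J_{m_k+j}\to0$ for $j=0,1$.

Demiclosedness gives $\bar s\in\bigcap_iF(S_i)$ and $A\bar s\in EP(G_2)$. Taking the odd member of each pair $\{m_k,m_k+1\}$ gives $\bar s\in EP(G_1)\subseteq K$.

Along the even members we have $u_m\rightharpoonup\bar s$ and $h_m\to0$. For fixed $t\in K$, the convex lower semicontinuous function $G_1(t,\cdot)$ has a continuous affine minorant. Hence $\liminf r_mG_1(t,u_m)\ge0$ along these indices. Passing to the limit in (3.2) gives $\langle Bt,\bar s-t\rangle\le0$, and Lemma 2.1 shows that $\bar s\in VI(K,B)$. □

For a symmetric matrix $V=(V_{ij})_{0\le i,j\le n}$, write $V(x_0,\dots,x_n)=\sum_{i,j}V_{ij}\langle x_i,x_j\rangle$. Given $x_0,\dots,x_{n+1}$ in a real Hilbert space, put
$$\mathsf y=x_n+\sum_{j=1}^nb_j\Delta x_{n+1-j},\qquad\mathsf r=\frac1\tau\Big(\sum_{j=1}^na_j\Delta x_{n+1-j}-\Delta x_{n+1}\Big).$$

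**Lemma 3.2.** *Let $(a,b,\tau)$ be admissible. There are a positive definite matrix $V$ and a real polynomial $U(\zeta)=\sum_{i=0}^{n+1}c_i\zeta^i$, whose only zero in the closed unit disc is $1$, such that for all $x_0,\dots,x_{n+1}$,*
$$V(x_1,\dots,x_{n+1})=V(x_0,\dots,x_n)-\big(\langle\mathsf r,\mathsf y\rangle-\|\mathsf r\|^2\big)-\Big\|\sum_{i=0}^{n+1}c_ix_i\Big\|^2. \tag{3.3}$$
*Moreover,*
$$\sum_{i=0}^nV_{ni}=\frac1{2\tau},\qquad V_*:=\sum_{i,j=0}^nV_{ij}=\frac{\Pi(1)}{2\tau}>0. \tag{3.4}$$

*Proof.* Regard $\mathbb C$ as a real Hilbert space and take $x_i=\zeta^i$ with $|\zeta|=1$. Then $\mathsf y=\Theta(\zeta)$ and $\mathsf r=-(\zeta-1)\Pi(\zeta)/\tau$. The expression $|\mathsf r|^2-\langle\mathsf r,\mathsf y\rangle$ is a cosine polynomial in $\arg\zeta$ of degree at most $n+1$. It vanishes at $\zeta=1$. Elsewhere it equals
$$|\mathsf r|^2\big(1+\tau\operatorname{Re}\Phi(\zeta)\big)>0.$$
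By Lemma 2.3 it equals $|U(\zeta)|^2$ for a polynomial $U$ as stated.

Let $(M_{ij})_{0\le i,j\le n+1}$ be the real symmetric matrix of the quadratic form $\langle\mathsf r,\mathsf y\rangle-\|\mathsf r\|^2+\|\sum c_ix_i\|^2$. We have shown that $\sum M_{ij}\zeta^{i-j}=0$ on the unit circle. Hence each diagonal of $M$ has sum zero. Define
$$V_{ij}=\sum_{l=0}^{\min\{i,j\}}M_{i-l,j-l}.$$
Then $V_{ij}=0$ when $\max\{i,j\}=n+1$. Also $M_{ij}=V_{ij}-V_{i-1,j-1}$, where entries with a negative index are zero. This is (3.3).

To prove (3.4), apply (3.3) to real numbers and compare terms of first order in a parameter $t$, using $U(1)=0$. The choice $x_0=\dots=x_n=1$, $x_{n+1}=1+t$ gives $2\sum_iV_{ni}=1/\tau$. The choice $x_i=1+it$, $0\le i\le n+1$, gives $2V_*=\Pi(1)/\tau$. Finally, $\Pi(1)>0$ because $\Pi$ is monic and has no real zero in $[1,\infty)$.

It remains to prove positive definiteness. Extend real numbers $x_0,\dots,x_n$ to a sequence by requiring $\mathsf r=0$ in every window of $n+2$ consecutive terms. The differences satisfy the recurrence with characteristic polynomial $\Pi$. By (I1) they decay geometrically, so $x_j$ has a limit $x_\infty$. Summing (3.3) gives
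$$V(x_0,\dots,x_n)=V_*x_\infty^2+\sum_{j\ge0}\Big|\sum_ic_ix_{j+i}\Big|^2\ge0.$$
If this quantity is zero, then $x_\infty=0$. Moreover, Lemma 2.4 with $x_j^k=x_j$ shows that the sequence is constant. Hence $x_0=\dots=x_n=0$. □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $(a,b,\tau)$ is admissible. Then every sequence $\{s_m\}$ generated by Algorithm 3.1 converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega f(p)$.*

*Proof.* Take $V$ and $U$ from Lemma 3.2, and put
$$E_m=V(s_{m-n}-p,\dots,s_m-p),\qquad\beta_m=\sqrt{1+E_m},\qquad\varepsilon_m=\|e_m\|/\alpha_m.$$
Since $V$ is positive definite, $E_m$ is bounded above and below by positive multiples of $\sum_{i=0}^n\|s_{m-i}-p\|^2$. It suffices to prove that $E_m\to0$. Below, $C$ denotes constants independent of $m$.

*The energy inequality.* Set $v_m=w_m-e_m-\tau R_m$. Then
$$s_{m+1}=v_m+\alpha_mg_m,\qquad g_m=f(z_m)-v_m+(1-\alpha_m)e_m/\alpha_m.$$
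Lemma 3.1(i) gives $\|R_m\|\le\|y_m-p\|\le C\beta_m$. Consequently $\|v_m-p\|+\|g_m\|\le C\beta_m$.

Apply (3.3) to
$$(x_0,\dots,x_{n+1})=(s_{m-n}-p,\dots,s_m-p,\ v_m-p),$$
and write $Z_m=\sum_{i=0}^{n+1}c_ix_i$ and $\ell_m=\sum_{i=0}^nV_{ni}x_{i+1}$. Here $\mathsf r=R_m$ and $\mathsf y=y_m-e_m-p$. By Lemma 3.1(i),
$$\langle\mathsf r,\mathsf y\rangle-\|\mathsf r\|^2\ge-\|R_m\|\|e_m\|\ge-C\alpha_m\varepsilon_m\beta_m.$$
Replacing the last entry $v_m-p$ by $s_{m+1}-p$ changes $V(x_1,\dots,x_{n+1})$ by $2\alpha_m\langle\ell_m,g_m\rangle+\alpha_m^2V_{nn}\|g_m\|^2$. Therefore
$$E_{m+1}\le E_m-\|Z_m\|^2+2\alpha_m\langle\ell_m,g_m\rangle+C\alpha_m(\alpha_m+\varepsilon_m)\beta_m^2. \tag{3.5}$$
Since $\|\ell_m\|\le C\beta_m$, this implies
$$E_{m+1}\le E_m-\|Z_m\|^2+C\alpha_m(1+E_m). \tag{3.6}$$

*Small increments along a subsequence.* Suppose that $E_m\not\to0$, and take $\epsilon$ and $m_k$ from Lemma 2.5. All $o(\cdot)$ terms below refer to $k\to\infty$.

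For fixed $j\ge1$, (3.6) gives $\beta_{m_k+j}\le(1+o(1))\beta_{m_k}$. Summing (3.6) and using (2.3), we find
$$\sum_{i=0}^{j-1}\|Z_{m_k+i}\|^2\le E_{m_k}-E_{m_k+j}+o(\beta_{m_k}^2)=o(\beta_{m_k}^2).$$
Also,
$$\sum_{i=0}^{n+1}c_i(s_{m-n+i}-p)=Z_m+c_{n+1}\alpha_mg_m.$$
Thus Lemma 2.4 applies to $x_j^k=(s_{m_k-n+j}-p)/\beta_{m_k}$ and yields
$$\|\Delta s_{m_k+j}\|=o(\beta_{m_k})\quad\text{for every fixed }j\ge1-n. \tag{3.7}$$

*Boundedness of the subsequence.* Let $m=m_k$. By (3.7), each of $s_{m-n},\dots,s_m,v_m,z_m$ equals $s_m+o(\beta_m)$. Using (3.4), we get
$$\ell_m=\frac{s_m-p}{2\tau}+o(\beta_m),\qquad g_m=f(s_m)-s_m+o(\beta_m),\qquad E_m=V_*\|s_m-p\|^2+o(\beta_m^2).$$
Combine (3.5) with the case $j=1$ of (2.3), and divide by $\alpha_m$. This gives
$$-\frac1k\le\frac1\tau\langle s_m-p,f(s_m)-s_m\rangle+o(\beta_m^2).$$
Since $f$ is a $\nu$-contraction,
$$\langle s_m-p,f(s_m)-s_m\rangle\le-(1-\nu)\|s_m-p\|^2+\langle f(p)-p,s_m-p\rangle.$$
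Hence
$$\frac{1-\nu}{V_*}E_{m_k}\le\langle f(p)-p,s_{m_k}-p\rangle+o(1+E_{m_k}). \tag{3.8}$$
The inner product is at most $C\sqrt{E_{m_k}}$, so $\{E_{m_k}\}$ is bounded.

*Identification of the limit.* Passing to a subsequence, assume that $s_{m_k}\rightharpoonup\bar s$. The increments in (3.7) now tend to zero. Since
$$\tau R_m=\sum_{j=1}^na_j\Delta s_{m+1-j}-\Delta s_{m+1}+\alpha_mg_m, \tag{3.9}$$
we have $R_{m_k+j}\to0$ and $y_{m_k+j}\rightharpoonup\bar s$ for $j=0,1$. Lemma 3.1(ii) gives $\bar s\in\Omega$, and therefore $\langle f(p)-p,\bar s-p\rangle\le0$. Now (3.8) forces $E_{m_k}\to0$, contradicting $E_{m_k}\ge\epsilon$. □

The next theorem shows that admissibility is necessary.

**Theorem 3.2.** *Let $(a,b,\tau)$ be inadmissible and let $\rho<1$. Take $\gamma_m=1$ and $e_m=0$. There are a problem in $\mathbb R^2$ satisfying Condition A, with $S_1$ and $f$ linear, a constant $\delta_m=\delta>0$, and initial points for which Algorithm 3.1 fails to converge for every choice of $\{\alpha_m\}$.*

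*If (I1) holds, any $\delta>0$ can be prescribed. If, in addition, the expression in (I2) is negative somewhere, there is such a problem with $f=0$ and an unbounded orbit, provided $\sup_m\alpha_m$ is small enough.*

*Proof.* We first find $\zeta,\kappa\in\mathbb C$ such that
$$|\zeta|\ge1,\quad\zeta\ne1,\quad|\kappa|^2\le\operatorname{Re}\kappa,\quad\chi(\zeta):=(\zeta-1)\Pi(\zeta)+\tau\kappa\Theta(\zeta)=0. \tag{3.10}$$
If $\Pi$ has a zero $\zeta\neq1$ with $|\zeta|\ge1$, take $\kappa=0$. Otherwise it suffices to find $\zeta\ne1$ with $|\zeta|\ge1$ and $\tau\operatorname{Re}\Phi(\zeta)\le-1$, and to put $\kappa=-1/(\tau\Phi(\zeta))$. There are two remaining cases.

- If (I1) holds, the failure of (I2) supplies such a point on the unit circle.
- If $\Pi(1)=0$, then $\Theta(1)=1$ gives $\Phi(\zeta)\sim c(\zeta-1)^{-l}$ near $1$, with $l\ge2$ and real $c\neq0$. Choose $|\psi|<\pi/2$ with $c\cos(l\psi)<0$. Then $\zeta=1+te^{i\psi}$ works for small $t>0$.

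Now take $H_1=H_2=K=Q=\mathbb C$, $G_1=G_2=0$, $B=0$, $A=I$, $N=1$ and
$$S_1x=\Big(1-\frac{2\kappa}{1-\rho}\Big)x.$$
The inequality $|\kappa|^2\le\operatorname{Re}\kappa$ gives (2.1), and $0\in\Omega$. Steps 2 and 3 give $h_m=t_m=0$ and $R_m=\kappa y_m$.

Choose $\delta>0$ with $|\zeta+\delta(\zeta-1)|>|\zeta|^2$. Large $\delta$ always works, and every $\delta>0$ works when $|\zeta|=1$. Define the contraction
$$f(x)=\frac{\zeta^2x}{\zeta+\delta(\zeta-1)}.$$
If $s_j=\zeta^j$ for all $j\le m$, then $f(z_m)=\zeta^{m+1}$ and
$$w_m-\tau R_m=\zeta^{m+1}-\chi(\zeta)\zeta^{m-n}=\zeta^{m+1}.$$
Thus $s_m=\zeta^m$ is an orbit for every $\{\alpha_m\}$, and it does not converge.

For the last assertion, continuity of $\Phi$ lets us choose $|\zeta|>1$ in (3.10). With $f=0$, the vectors $X_m=(s_{m-n},\dots,s_m)$ satisfy $X_{m+1}=(M+\alpha_mM')X_m$. Here $M$ is the companion matrix of $\chi$, and $M'$ is a fixed matrix.

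Choose $\varrho\in(1,|\zeta|)$ different from the modulus of every eigenvalue of $M$. Split $X=X^++X^-$ according to the eigenvalues outside and inside the circle of radius $\varrho$. There are $\eta>0$ and a norm $\|X\|=\max\{\|X^+\|,\|X^-\|\}$ for which
$$\|MX^+\|\ge(\varrho+\eta)\|X^+\|,\qquad\|MX^-\|\le(\varrho-\eta)\|X^-\|.$$
If $\alpha_m\|M'\|\le\eta$ and $\|X_m^-\|\le\|X_m^+\|$, then $\|X^+_{m+1}\|\ge\varrho\|X_m^+\|\ge\|X^-_{m+1}\|$. Hence any $X_1=X_1^+\ne0$ gives an unbounded orbit. □

We now make the criterion explicit.

**Corollary 3.1.** *For $n=1$, the triple $(a,b,\tau)$ is admissible if and only if*
$$|a|<1,\qquad\tau(1+2b)<2(1+a),\qquad\tau\big(1+a-2b(1-a)\big)\le2(1-a)^2. \tag{3.11}$$
*In particular, for $a=b=\theta\in(0,1)$ the condition is*
$$\tau\le\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.$$

*Proof.* Condition (I1) is $|a|<1$. Partial fractions give
$$\operatorname{Re}\Phi(e^{i\omega})=-\frac1{2(1-a)}+\Big(b-\frac a{1-a}\Big)\frac{\cos\omega-a}{1-2a\cos\omega+a^2}.$$
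The last fraction is strictly increasing in $\cos\omega$. Hence (I2) holds exactly when $1+\tau\operatorname{Re}\Phi$ is positive at $\omega=\pi$ and has a nonnegative limit as $\omega\to0$. These are the last two inequalities in (3.11). For $a=b=\theta\in(0,1)$, the coefficient of the last fraction is negative, so the condition at $\omega\to0$ implies the one at $\omega=\pi$. □

**Corollary 3.2.** *Let $\tau=1$ and $a=b=(\theta_1,\dots,\theta_n)$, and let $D_j(\omega)=1+2\sum_{l=1}^j\cos l\omega$. Admissibility is equivalent to*
$$\sum_{j=1}^n\theta_jD_j(\omega)<1\quad\text{for all }\omega\in(0,\pi]. \tag{3.12}$$
*In particular:*

*(i) For $n=1$, the condition is $-1<\theta_1\le1/3$.*

*(ii) For nonnegative coefficients, it is $\sum_j(2j+1)\theta_j\le1$.*

*(iii) For $n=2$, a number $\theta_1>0$ is the first coefficient of an admissible pair if and only if $\theta_1<(\sqrt5-1)/2$. One may then take $\theta_2=-\theta_1/\sqrt5$.*

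*Proof.* Put $W(\xi)=(1-\xi)(1-\sum_j\theta_j\xi^j)$. Since $\Theta+(\zeta-1)\Pi=\zeta^{n+1}$, we have $1+\Phi(\zeta)=1/W(1/\zeta)$. Moreover,
$$\operatorname{Re}W(e^{i\omega})=(1-\cos\omega)\Big(1-\sum_j\theta_jD_j(\omega)\Big).$$
Thus admissibility implies (3.12).

Conversely, (3.12) and the minimum principle give $\operatorname{Re}W>0$ on the closed unit disc with the point $1$ removed. Averaging (3.12) over $\omega$ gives $\sum\theta_j<1$, so $\Pi(1)\neq0$. These two facts imply (I1) and (I2).

Part (i) is immediate. Part (ii) follows from $D_j(\omega)<D_j(0)=2j+1$ on $(0,\pi]$.

For (iii), put $x=2\cos\omega$ and $g=(\sqrt5-1)/2$. The left side of (3.12) is $\theta_1(1+x)+\theta_2(x^2+x-1)$. At $x=g$ it equals $\theta_1/g$, so $\theta_1<g$ is necessary. For $\theta_2=-\theta_1/\sqrt5$ it equals $\theta_1/g-\theta_1(x-g)^2/\sqrt5$, which proves sufficiency. □

**Corollary 3.3.** *Take $\alpha_m=0$ and $e_m=0$, and keep the rest of Assumption 3.1. Then Algorithm 3.1 converges weakly to a point of $\Omega$, for all problems, parameter sequences and initial points, if and only if $(a,b,\tau)$ is admissible.*

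*Proof.* Assume admissibility. For every $p\in\Omega$, (3.3) and Lemma 3.1(i) give $E_{m+1}\le E_m-\|Z_m\|^2$. Thus $\{s_m\}$ is bounded and $Z_m\to0$. Lemma 2.4 gives $\Delta s_m\to0$, and (3.9) gives $R_m\to0$.

By Lemma 3.1(ii), all weak cluster points lie in $\Omega$. Since $E_m=V_*\|s_m-p\|^2+o(1)$, the sequence $\|s_m-p\|$ converges for each $p\in\Omega$. Opial's lemma gives weak convergence. The orbit $\zeta^m$ in Theorem 3.2 proves the converse. □

**Remark 3.2.** Let $S_1$ be the resolvent of a maximal monotone operator that has a zero. Take $\rho=-1$, $\tau=\gamma_m=1$ and $a=b$, with the other problems trivial. Corollaries 3.2 and 3.3 then give the exact range of constant coefficients for the multi-step inertial proximal method, including the endpoint $1/3$ excluded in [1].

For $n=1$, strict versions of the last inequality in (3.11) already occur, in other parametrizations, as sufficient conditions for weak convergence [3, 9, 22]. We do not claim that formula as new. What Theorems 3.1 and 3.2 add in this case is strong convergence on the whole region (3.11), including the equality case, and divergence outside it.

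## 4. Examples

Both examples are computed exactly.

**Example 4.1.** We show that (1.3) can fail under the hypotheses stated in [29]. Take $H_1=H_2=Q=\mathbb R$, $q(s)=s^2$, $B\equiv1$, $A=S_i=I$, $f=0$, and zero bifunctions. Then $K=\Omega=\{0\}$.

In (1.3) we have $y_m=0$, whatever value is assigned to $\gamma_m$. Hence $K_m=\mathbb R$, $u_m=-\lambda_m$ and $v_m=-\tau\lambda_m$. The step-size rule (3.6) of [29] reduces to $\lambda_{m+1}=\min\{\lambda_m,\mu/2\}$. Therefore
$$s_{m+1}=-(1-\alpha_m)\tau\lambda_m\longrightarrow-\tau\min\{\lambda_1,\mu/2\}\notin\Omega.$$
On the same problem, Algorithm 3.1 converges to $0$ for every admissible triple, by Theorem 3.1.

**Example 4.2.** In $\mathbb C$, let $S_1x=f(x)=x/(1-i\sqrt3/2)$, with the other problems trivial. This mapping is firmly nonexpansive and is a contraction with constant $2/\sqrt7$. Take $\rho=-1$, $\tau=\gamma_m=1$, $e_m=0$, $n=1$ and $a=b=\delta_m=1/2$. Algorithm 3.1 becomes
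$$s_{m+1}=S_1\big(s_m+\tfrac12\Delta s_m\big),$$
which has the orbit $s_m=e^{im\pi/3}$ of period six.

Now keep $\theta_1=1/2$ and add a second coefficient $\theta_2=-1/(2\sqrt5)$. By Corollary 3.2(iii), the resulting method converges strongly on this problem and on every other problem satisfying Condition A.

## 5. Conclusions

We have determined exactly which constant multi-step inertial coefficients make Algorithm 3.1 strongly convergent on all problems satisfying Condition A. The result removes the on-line damping in [29] and needs no Lagrange multiplier.

The necessity statement is a worst-case result for this scheme, so other coefficients may work on particular problems. We prove no convergence rate. We also do not treat time-dependent $a_j$ and $b_j$, which some of the earlier one-step results allow.
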